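\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\newcommand{\Student}{\textsf{Student}}
\newcommand{\Mixture}{\textsf{Spherical-mixture}}
\newcommand{\Scan}{\textsf{Alg-Scan}}
\newcommand{\Subspace}{\textsf{Alg-Subspace}}
\newcommand{\Gibbs}{\textsf{Alg-Gibbs}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Exact Convergence Rates for Gibbs Samplers with Heavy-Tailed Mixture Targets}
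\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-scan Gibbs sampler was recently shown to have a spectral gap on heavy-tailed scale mixtures. We ask what this gap is. For the multivariate Student's $t$ distribution with any scale matrix and any degrees of freedom $\theta>0$, we determine the exact $L^2$ convergence rate of every Gibbs scan, including random scans, deterministic scans and hit-and-run. The rate is the spectral radius of an explicit matrix when $\theta\ge4$, and it involves a fractional moment of a random matrix product when $\theta<4$. For the uniform random scan with no dominant block, we evaluate the gap up to universal constants for every scale matrix and every $\theta$. When $\theta\le1$, heavy tails can make the sampler faster than it is for the Gaussian target, by an unbounded factor. Finally, Student's $t$ distribution is the slowest member of a nonparametric class of spherical scale mixtures. When $\theta\le4$, all members whose densities decay like $\|x\|^{-d-\theta}$ have exactly the same gap.
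\end{abstract}

\section{Introduction}\label{sec:intro}

For a Gaussian target, the convergence rate of a Gibbs sampler can be computed from a $d\times d$ matrix \citep{amit1991,amit1996,roberts1997}. Much of the usual advice on blocking, parametrization and scan order rests on this calculation. We know of no counterpart for a heavy-tailed target with many blocks.

\citet{qin2026} shows that there is a rate to compute. A mixture decomposition gives the random-scan Gibbs sampler a spectral gap on the multivariate Student's $t$ distribution, however heavy its tails. With $B$ blocks, $\theta\le4$ degrees of freedom and a scale matrix of condition number $L/a$, the inverse gap is shown to be $O((L/a)^2Bd\,\theta^{-2})$. This bound is one-sided. We ask what the rate is exactly, and which features of the scale matrix and the mixing distribution determine it.

Our targets have the form $f_X=\int \mathrm N_d(0,z\Sigma)\,f_Z(\df z)$, where $d\ge2$ and $\Sigma$ is positive definite. Write $Q=\Sigma^{-1}$ and fix $\theta>0$. We consider two families.
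\begin{itemize}
\item \Student: The matrix $\Sigma$ is arbitrary, and $Z\sim\mathrm{InvGamma}(\theta/2,\theta/2)$. We always use the standardized coordinates $(\theta\Sigma)^{-1/2}x$, in which the density is proportional to $(1+\|x\|^2)^{-(d+\theta)/2}$.
\item \Mixture: Here $\Sigma=I_d$, and $1/Z$ has density $t^{\theta/2-1}w(t)$, where $w:(0,\infty)\to[0,\infty)$ is log-concave. An exponential $w$ gives Student's $t$ distribution, and $w\propto\ind_{(0,1)}$ gives the multivariate slash distribution.
\end{itemize}

Let $P\neq0$ be an orthogonal projection on $\R^d$, and write $\Pi=I_d-P$. Denote by $K_P$ the Markov transition kernel (Mtk) that keeps $Px$ and redraws $\Pi x$ from its conditional distribution. We study three nested classes of algorithms.
\begin{itemize}
\item \Scan: Each iteration draws a sequence $(P_1,\dots,P_N)$ from a fixed law and performs the corresponding updates in order, so $K=\E(K_{P_1}\cdots K_{P_N})$. Examples are deterministic and random-permutation scans, with blocks that may overlap.
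\item \Subspace: This is the case $N=1$, which includes hit-and-run with any law of directions. We assume that $\E\Pi$ is invertible, and put
\[
H=(\E\Pi)^{-1},\qquad \tau=\tr H .
\]
\item \Gibbs: The original coordinates form $B\ge2$ blocks of sizes $d_1,\dots,d_B$, and block $i$ is updated with probability $p_i>0$. If $E_i$ is the $d\times d_i$ matrix that embeds block $i$, then $\Pi_i=Q^{1/2}E_iQ_{ii}^{-1}E_i^\top Q^{1/2}$. Hence $H=\Sigma^{1/2}\operatorname{diag}(Q_{11}/p_1,\dots,Q_{BB}/p_B)\Sigma^{1/2}$, and
\begin{equation}\label{eq:blocks}
\Pi_iH\Pi_i=\frac{\Pi_i}{p_i},\qquad \tau=\sum_{i=1}^B\frac{\gamma_i}{p_i},\qquad\text{where }\gamma_i=\tr(\Sigma_{ii}Q_{ii}).
\end{equation}
For a one-dimensional block, $\gamma_i$ is the variance inflation factor of that coordinate.
\end{itemize}

\subsection{A glimpse of the convergence rates}

Theorem~\ref{thm:rate} gives the exact rate of \Scan{} for \Student. Three concrete settings illustrate our results.

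\emph{Spherical Student targets.} Consider \Gibbs{} with $\Sigma=I_d$, $B=d$ and $p_i=1/d$, as in the simulations of \citet{qin2026}. By Corollary~\ref{cor:spherical},
\[
\Gap(K)=\frac{\theta-2}{d(d+\theta-3)}\quad\text{if }\theta\ge4,
\qquad
\Gap(K)=\frac{\theta^2}{8d^2}\,[1+O(1/d)]\quad\text{uniformly in }\theta\le4 .
\]

\emph{Arbitrary scale matrices.} Consider \Gibbs{} with $p_i=1/B$ and $\max_id_i\le d/2-1$. For the Gaussian target $\mathrm N_d(0,\Sigma)$, the inverse gap is the operator norm $\|H\|$. For \Student, Theorem~\ref{thm:gap} gives, up to universal constants in both directions,
\[
\frac1{\Gap(K)}\asymp
\begin{cases}
\|H\|+\tau/\theta, & \theta\ge2,\\[4pt]
\dfrac{\tau^{\theta/2}}{\theta^2\,\E[(G^\top HG)^{\theta/2-1}]}, & \theta<2,
\end{cases}
\qquad G\sim\mathrm N_d(0,I_d).
\]
The second expression is of order $\tau/\theta^2$ unless two eigenvalues of $H$ carry almost all of its trace. The exception matters. With one slow direction and a Gaussian gap of order $\varepsilon$, the gap is of order $\varepsilon\log(1/\varepsilon)$ for the Cauchy target, and of order $\varepsilon^{(1+\theta)/2}$ when $\theta<1$.

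\emph{Other mixing distributions.} By Theorem~\ref{thm:universal}, the gap of \Gibbs{} for \Mixture{} is at least its gap for the spherical Student target. If $\theta\le4$ and $w(0+)>0$, the two are equal. For instance, the slash and Student's $t$ distributions with the same $\theta\le4$ have the same gap in every dimension and under every blocking.

\subsection{Related work}

The closest result is the bound of \citet{qin2026} quoted above. It applies to general strongly log-concave components, which we do not treat. Quantitative bounds under log-concavity are given by \citet{ascolani2024} and \citet{kook2026}. For heavy tails, \citet{papaspiliopoulos2008} classify the ergodicity of two-block samplers, and \citet{milinanni2026} bound the mixing time of stereographic samplers.

\citet{diaconis2008} diagonalize two-block Gibbs samplers using orthogonal polynomials. When only finitely many moments exist, that method yields only some of the eigenvalues. \citet{diaconis2010} combine a single eigenfunction with a monotone coupling for one-dimensional chains. Our proof of Theorem~\ref{thm:universal} also uses a monotone coupling.

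We represent the sampler as a random affine recursion. The identity behind this representation is the one that links conditionally heteroscedastic and random-coefficient autoregressions \citep{tsay1987}; see \citet{pitt2005} for time series with Student marginals built from Gibbs updates. The moment function $\lambda(s)$ below and the associated operators on homogeneous functions come from \citet{kesten1973} and \citet{guivarch2016}. Passing from decay on a dense class of functions to an $L^2$ bound is a standard use of self-adjointness; see \citet{hairer2014}.

The threshold $\theta=4$ and the function $c_\theta$ in \eqref{eq:c} already appear in the spectrum of a rotation-invariant diffusion with a Student stationary law \citep{denzler2005,bonforte2010}. Those computations separate radial and angular variables, which a Gibbs scan does not allow. Finally, the upper bound in Theorem~\ref{thm:gap}(i) follows the pattern of two-scale Poincar\'e inequalities for mixtures \citep{chafai2010,ge2018}.

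\subsection{Article Organization}

Section~\ref{sec:prelim} introduces the affine representation, and Section~\ref{sec:rate} gives the exact rate. Section~\ref{sec:gap} evaluates it for random scans. Section~\ref{sec:app} treats particular scale matrices and other mixing distributions. The longer proofs are in Appendix~\ref{app:proofs}. The target is \Student{} unless stated otherwise.

\section{Preliminaries: Random Affine Maps}\label{sec:prelim}

Let $L_0^2(f_X)$ be the space of centered square-integrable functions. The convergence rate $\rho(K)$ is the spectral radius of $K$ on this space. Since $K_Pg=\E[g(X)\mid PX]$, each $K_P$ is an orthogonal projection. Hence \Subspace{} is self-adjoint and positive semi-definite, and $\Gap(K)=1-\rho(K)$. In that case, for $\mu\ll f_X$,
\[
\mathrm{TV}(\mu K^n,f_X)\le\tfrac12\,\|\df\mu/\df f_X-1\|_{f_X}\,[1-\Gap(K)]^n .
\]
We often use the following consequence of the spectral theorem and Jensen's inequality. If $T$ is positive semi-definite and $\|g\|=1$, then
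\begin{equation}\label{eq:jensen}
\langle g,Tg\rangle^n\le\langle g,T^ng\rangle,\qquad n\ge1 .
\end{equation}

Throughout, $G$ and $G'$ are standard normal vectors in $\R^d$, and $U$ is uniform on the unit sphere. They are independent of each other and of the scan. A function $F$ is \emph{homogeneous of degree $s$} if $F(tx)=t^sF(x)$ for all $t>0$.

\begin{lemma}\label{lem:affine}
Let $r=\rank P$. Let $V\sim\chi^2_{r+\theta}$, and let $W\in\R^{d\times d}$ and $W_0\in\R^d$ have standard normal entries, all of these variables being independent. Set
\[
A_P=P+V^{-1/2}\,\Pi WP,\qquad b_P=V^{-1/2}\,\Pi W_0 .
\]
Then $K_P(x,\cdot)$ is the law of $A_Px+b_P$.
\end{lemma}

\begin{proof}
Write $X=G/\sqrt T$, where $T\sim\chi^2_\theta$. Given $PX=Px$, the variable $T$ has the law of $V/(1+\|Px\|^2)$, and $\Pi G$ is independent of it. It remains to note that $WPx+W_0\sim\mathrm N_d(0,(1+\|Px\|^2)I_d)$.
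\end{proof}

Composing these maps gives, for every scan $K$, a random pair $(A,b)$ such that
\[
Kg(x)=\E\,g(Ax+b),\qquad A=A_{P_N}\cdots A_{P_1}.
\]
We call $A$ the \emph{matrix of the scan}, and take it independent of $G$ and $U$. A product of scans is a scan. The adjoint $K^\dagger$ is the scan with the reversed sequence. Let $A^{(n)}$ be the matrix of $K^n$, which is a product of $n$ independent copies of $A$. For $0<s\le\theta$ we have $\E\|A\|^s<\infty$, so by submultiplicativity we may define
\[
\lambda(s)=\lim_{n\to\infty}\bigl(\E\|A^{(n)}\|^s\bigr)^{1/n}.
\]

\begin{lemma}\label{lem:invariance}
If $F\ge0$ is measurable and homogeneous of degree $\theta$, then $\E F(A_PG)=\E F(G)$.
\end{lemma}

\begin{proof}
Write $PG=\sqrt{V_0}\,\omega$, where $V_0\sim\chi_r^2$ is independent of the unit vector $\omega$. Then $A_PG$ has the law of $\sqrt{V_0/V}\,(\sqrt V\omega+\Pi G')$. Therefore
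\[
\E F(A_PG)=\E(V_0^{\theta/2})\;\E\bigl[V^{-\theta/2}F(\sqrt V\omega+\Pi G')\bigr].
\]
The law of $V$ has density $v^{\theta/2}/\E(V_0^{\theta/2})$ with respect to that of $V_0$. The right side thus equals $\E F(\sqrt{V_0}\,\omega+\Pi G')=\E F(G)$.
\end{proof}

\section{The Exact Rate}\label{sec:rate}

Let $\rlin$ be the spectral radius of $\E(P_1\cdots P_N)$. For deterministic scans and for \Subspace, this is the rate for the Gaussian target. For \Subspace, $\rlin=1-1/\|H\|$. We write $\vee$ and $\wedge$ for maximum and minimum.

\begin{theorem}\label{thm:rate}
For \Scan{} targeting \Student,
\[
\rho(K)=
\begin{cases}
\lambda(\theta/2), & 0<\theta\le2,\\
\rlin\vee\lambda(\theta/2), & 2<\theta\le4,\\
\rlin\vee\lambda(2), & \theta\ge4 .
\end{cases}
\]
\end{theorem}

From now on, let
\[
s=2\wedge(\theta/2).
\]
Let $\mathcal H\subset L^2(f_X)$ be the orthogonal complement of the constants if $\theta\le2$, and of the affine functions if $\theta>2$. Each $K_P$ is self-adjoint and preserves the space that has been removed. Hence every scan preserves $\mathcal H$. The theorem rests on the following estimate, which is proved in Appendix~\ref{app:norm}. Its constants do not depend on the scan.

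\begin{proposition}\label{pro:norm}
For every scan $K$ with matrix $A$, the norm of $K$ on $\mathcal H$ satisfies
\[
d^{-1}\,\E\|A\|^s\le\E\|AU\|^s\le\|K\|_{\mathcal H}\le d\;\E\|A\|^s .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Proposition~\ref{pro:norm} to $K^n$ and take $n$th roots. This shows that the spectral radius of $K$ on $\mathcal H$ is $\lambda(s)$. If $\theta\le2$, then $\mathcal H=L_0^2(f_X)$. Otherwise, $L_0^2(f_X)$ is the sum of $\mathcal H$ and the linear functions $x\mapsto u^\top x$. On the latter, $K$ acts by $u\mapsto\E(P_1\cdots P_N)u$.
\end{proof}

\begin{remark}
When $\theta\ge4$, the rate can be found by linear algebra. The map $S\mapsto\E(A^\top SA)$ on symmetric matrices preserves the positive semi-definite order, and its $n$th iterate sends $I_d$ to $\E(A^{(n)\top}A^{(n)})$. Its spectral radius is therefore $\lambda(2)$. It is obtained by composing and averaging the maps
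\begin{equation}\label{eq:second}
S\mapsto\E(A_P^\top SA_P)=PSP+\frac{\tr(\Pi S)}{\rank P+\theta-2}\,P .
\end{equation}
\end{remark}

\section{Spectral Gaps of Random Scans}\label{sec:gap}

\subsection{Variational formulas}

In this section, $K$ is \Subspace. We have no closed form for $\lambda(\theta/2)$ in general, so we express it as an extremal value. The next two lemmas are proved in Appendix~\ref{app:variational}.

Suppose first that $\theta\le4$, so $s=\theta/2$. Let $\mathcal F$ be the Hilbert space of functions $h$ that are homogeneous of degree $s$ and satisfy $\|h\|_G^2:=\E h(G)^2<\infty$. Let $\mathcal C\subset\mathcal F$ consist of the functions $x\mapsto\E|\xi^\top x|^s$, where $\xi$ is a random vector with $0<\E\|\xi\|^s<\infty$. For a fixed $P$, set $\mathcal L_Ph(x)=\E\,h(A_Px)$. Averaging over $P$, define
\[
\mathcal D(h)=\E\,\|h-\mathcal L_Ph\|_G^2 .
\]

\begin{lemma}\label{lem:homogeneous}
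Let $\theta\le4$. Then $\mathcal L_P$ is the orthogonal projection of $\mathcal F$ onto its functions of $Px$, and
\[
1-\lambda(\theta/2)=\inf_{h\in\mathcal F\setminus\{0\}}\frac{\mathcal D(h)}{\|h\|_G^2}=\inf_{h\in\mathcal C}\frac{\mathcal D(h)}{\|h\|_G^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:quadratic}
Let $\theta>4$. With $\|\cdot\|_F$ the Frobenius norm and $S$ ranging over nonzero symmetric matrices,
\[
1-\lambda(2)=\min_S\frac{\E\bigl[\|S-PSP\|_F^2+(\tr\Pi S)^2/(\rank P+\theta-2)\bigr]}{\|S\|_F^2+(\tr S)^2/(\theta-2)} .
\]
\end{lemma}

\subsection{Two-sided bounds}

Define
\begin{equation}\label{eq:c}
c_\theta=\begin{cases}\theta^2/8,&\theta\le4,\\ \theta-2,&\theta\ge4,\end{cases}
\qquad\qquad q=G^\top HG .
\end{equation}
To bound the gap from above, we assume that no update redraws too much of the state:
\begin{itemize}
\item[(R)] Almost surely, $\rank\Pi\le d/2-1$.
\end{itemize}
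This condition forces $d\ge4$. The following theorem is proved in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
Let $K$ be \Subspace{} targeting \Student.
\begin{enumerate}
\item[(i)] If $\theta\ge2$ and (R) holds, then
\[
\|H\|\vee\frac{\tau}{2c_\theta}\le\frac1{\Gap(K)}\le\|H\|+\frac{\tau}{c_\theta}.
\]
The second inequality holds for all $\theta>0$ and does not need (R).
\item[(ii)] Suppose that $\theta<2$, that (R) holds, and that $K$ is \Gibbs{} with $p_i=1/B$. Then, for a universal constant $c>0$,
\[
c\,\theta^2\,\tau^{-\theta/2}\,\E\bigl(q^{\theta/2-1}\bigr)\le\Gap(K)\le\theta^2\,\tau^{-\theta/2}\,\E\bigl(q^{\theta/2-1}\bigr).
\]
\end{enumerate}
\end{theorem}

The bounds in (i) differ by a factor of at most three. The expectation in (ii) is a one-dimensional integral. If $a_1\ge\dots\ge a_d$ are the eigenvalues of $H$, then for $s<1$,
\begin{equation}\label{eq:laplace}
\E(q^{s-1})=\frac1{\Gamma(1-s)}\int_0^\infty t^{-s}\ell(t)\,\df t,
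\qquad \ell(t)=\E e^{-tq}=\prod_{j=1}^d(1+2a_jt)^{-1/2}.
\end{equation}

\begin{corollary}\label{cor:trace}
In the setting of Theorem~\ref{thm:gap}(ii), $c\,\theta^2/\tau\le\Gap(K)\le\theta^2/(\tau-a_1-a_2)$.
\end{corollary}

\begin{proof}
Let $\tau'=\tau-a_1-a_2$. Jensen's inequality gives $\tau^{s-1}\le\E(q^{s-1})\le[\E(q^{-1})]^{1-s}$. By concavity, $1+2a_jt\ge(1+2a_3t)^{a_j/a_3}$ for $j\ge3$. Hence
\[
\E(q^{-1})=\int_0^\infty\ell(t)\,\df t\le\int_0^\infty(1+2a_3t)^{-1-\tau'/(2a_3)}\,\df t=\frac1{\tau'} .
\]
Since $\tau^{-s}\le(\tau')^{-s}$, the claim follows.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Spherical Student targets}

\begin{corollary}\label{cor:spherical}
Consider \Gibbs{} with $\Sigma=I_d$, $B=d$ and $p_i=1/d$. If $\theta\ge4$, then $\Gap(K)=(\theta-2)/[d(d+\theta-3)]$. If $\theta\le4$, then
\[
\frac{8(d-3/2)^2}{\theta^2}\le\frac1{\Gap(K)}\le\frac{8d^2}{\theta^2}+d .
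\]
\end{corollary}

\begin{proof}
For $\theta\ge4$, \eqref{eq:second} shows that $\E(A^\top A)=(1-1/d)[1+1/(d+\theta-3)]\,I_d$. The scalar factor is $\lambda(2)$, and it exceeds $\rlin=1-1/d$. Theorem~\ref{thm:rate} gives the first claim.

Let $\theta\le4$. The upper bound is Theorem~\ref{thm:gap}(i) with $H=dI_d$. For the lower bound, put $x_0=(d-1)/2$ and $\eta(x)=\log\Gamma(x)-\log\Gamma(x+1/2)$. The variable $\|AU\|^2$ is distributed as the ratio of independent $\mathrm{Beta}(x_0,1/2)$ and $\mathrm{Beta}(x_0+\theta/2,1/2)$ variables. By Proposition~\ref{pro:norm},
\[
\Gap(K)\le-\log\E\|AU\|^{\theta/2}=\eta(x_0)-2\eta(x_0+\theta/4)+\eta(x_0+\theta/2)\le\frac{\theta^2}{16}\sup_{x\ge x_0}\eta''(x).
\]
Finally, $\eta''(x)=\int_0^\infty te^{-xt}(1+e^{-t/2})^{-1}\df t\le\frac12(x-1/4)^{-2}$, because $1+e^{-t/2}\ge2e^{-t/4}$.
\end{proof}

For $\theta\le4$, the bound of \citet{qin2026} on the inverse gap is $4096(\theta+2)d^2/\theta^2$ here. It therefore has the correct order for spherical targets.

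\subsection{Correlated Student targets}

By Theorem~\ref{thm:rate}, the gap of \Subspace{} never exceeds the Gaussian gap when $\theta>2$. For heavier tails it can.

\begin{corollary}\label{cor:fast}
Fix $d\ge4$ and $\theta>0$. Let $Q=I_d-(1-\varepsilon)d^{-1}\ind\ind^\top$, where $\ind$ is the vector of ones. Consider \Gibbs{} with $B=d$ and $p_i=1/d$. As $\varepsilon\downarrow0$, the Gaussian gap is of order $\varepsilon$, whereas
\[
\Gap(K)\asymp
\begin{cases}
\varepsilon,&\theta>1,\\
\varepsilon\log(1/\varepsilon),&\theta=1,\\
\varepsilon^{(1+\theta)/2},&\theta<1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $H=(d-1+\varepsilon)\Sigma$, and $\Sigma$ has eigenvalues $1/\varepsilon,1,\dots,1$. So $\|H\|\asymp\tau\asymp1/\varepsilon$, and Theorem~\ref{thm:gap}(i) covers $\theta\ge2$. For $\theta<2$, split the integral \eqref{eq:laplace} at $\varepsilon$ and $1$. This gives
\[
\E(q^{s-1})\asymp\varepsilon^{1-s}+\varepsilon^{1/2}\int_\varepsilon^1t^{-s-1/2}\,\df t+\varepsilon^{1/2}.
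\]
Multiply by $\varepsilon^s$ and apply Theorem~\ref{thm:gap}(ii).
\end{proof}

The lower bound of \citet{qin2026} is of order $\varepsilon^2$ in this example. Our estimates also lead to a simple rule for choosing the selection probabilities.

\begin{corollary}\label{cor:weights}
Let $2\le\theta\le4$ and $\max_id_i\le d/2-1$. The choice $p_i\propto\sqrt{\gamma_i}$ maximizes the gap of \Gibbs{} over all selection probabilities, up to a factor of six.
\end{corollary}

\begin{proof}
Since $\|H\|\le\tau$ and $c_\theta\le2$, Theorem~\ref{thm:gap}(i) places the inverse gap between $\tau/(2c_\theta)$ and $3\tau/c_\theta$. By \eqref{eq:blocks} and the Cauchy--Schwarz inequality, the stated choice minimizes $\tau$.
\end{proof}

\subsection{Other mixing distributions}

Lemma~\ref{lem:affine} relies on the inverse-gamma mixing law. For spherical targets, however, the random matrices of the Student sampler also control a much larger class.

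\begin{theorem}\label{thm:universal}
Let $K$ be \Gibbs{} targeting \Mixture. Let $K_{\mathrm{St}}$ have the same blocks and selection probabilities, and let it target \Student{} with $\Sigma=I_d$ and the same $\theta$. Then
\[
\Gap(K)\ge\Gap(K_{\mathrm{St}}).
\]
If $\theta\le4$ and $w(0+)>0$, then $\Gap(K)=\Gap(K_{\mathrm{St}})=1-\lambda(\theta/2)$.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. For fixed $\theta\le4$, the gap is thus constant over an infinite-dimensional family of mixing distributions. We do not know whether this remains true for an arbitrary scale matrix.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{pro:norm}}\label{app:norm}

We begin with a lower bound that depends only on the behavior of the chain far from the origin.

\begin{lemma}\label{lem:tail}
Let $f$ be a spherically symmetric probability density such that $\|x\|^{d+\theta}f(x)\to c_0\in(0,\infty)$ as $\|x\|\to\infty$. Let $T$ be an Mtk that preserves $f$, and let $A$ be a random matrix. Suppose that, for almost every unit vector $u$, a draw $X'\sim T(tu,\cdot)$ satisfies $X'/t\to Au$ in law as $t\to\infty$. Then
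\[
\sup_g\frac{\langle g,Tg\rangle_f}{\|g\|_f^2}\ge\E\|AU\|^{\theta/2},
\]
where the supremum is over nonzero centered radial functions in $L^2(f)$.
\end{lemma}

\begin{proof}
Let $g_R(x)=\|x\|^{\theta/2}\ind_{\{\|x\|<R\}}$, and let $\sigma$ be the area of the unit sphere. As $R\to\infty$, we have $\|g_R\|_f^2\sim c_0\sigma\log R$, while the mean of $g_R$ stays bounded. Centering therefore changes $\|g_R\|_f^2$ and $\langle g_R,Tg_R\rangle_f$ by $O(1)$. Substitute $x=R^vu$, where $0<v<1$ and $\|u\|=1$. With $X'\sim T(x,\cdot)$,
\[
\frac{\langle g_R,Tg_R\rangle_f}{\log R}\ge\int_0^1\!\!\int_{\|u\|=1}\|x\|^{d+\theta}f(x)\;
\E\Bigl[\|R^{-v}X'\|^{\theta/2}\,\ind_{\{\|R^{-v}X'\|<R^{1-v}\}}\Bigr]\,\df u\,\df v .
\]
By the portmanteau theorem and monotone convergence, the lower limit of the expectation is at least $\E\|Au\|^{\theta/2}$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:norm}]
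Let $e$ be a top right singular vector of $A$. Since $s\le2$, we have $\|AU\|^s\ge\|A\|^s(e^\top U)^2$. This gives the first inequality.

Centered radial functions belong to $\mathcal H$. For $\theta\le4$, the second inequality therefore follows from Lemma~\ref{lem:tail}, since $(tAu+b)/t\to Au$. For $\theta>4$, let $g_0(x)=\|x\|^2-\E\|X\|^2$. Then $Kg_0(x)$ is $x^\top\E(A^\top A)x$ plus an affine function. By spherical symmetry,
\begin{equation}\label{eq:radial}
\langle g_0,Kg_0\rangle_{f_X}=\|g_0\|_{f_X}^2\;\E\|AU\|^2 .
\end{equation}

We turn to the third inequality. The space $\mathcal H$ is closed and has finite codimension, so $C_c^\infty(\R^d)\cap\mathcal H$ is dense in it. Fix a unit vector $g$ in this dense set. There is a constant $C_g$ such that, for all $y,z\in\R^d$,
\[
\begin{aligned}
|g(y+z)-g(y)|&\le C_g\|z\|^s&&\text{if }s\le1,\\
|g(y+z)-g(y)-\nabla g(y)^\top z|&\le C_g\|z\|^s&&\text{if }1<s\le2 .
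\end{aligned}
\]
Let $T$ be any scan, with pair $(A_T,b_T)$, and take $y=b_T$ and $z=A_Tx$. As functions of $x$, the subtracted terms are orthogonal to $g$. Since $s<\theta$, we have $\E\|X\|^s<\infty$. It follows that
\[
|\langle g,Tg\rangle_{f_X}|\le C_g'\,\E\|A_T\|^s,
\]
where $C_g'$ does not depend on $T$. Let $\tilde A$ be the matrix of $K^\dagger$, and choose $T=(K^\dagger K)^n$. By \eqref{eq:jensen},
\[
\|Kg\|_{f_X}^{2n}\le C_g'\bigl(\E\|A\|^s\;\E\|\tilde A\|^s\bigr)^n .
\]
Take $n$th roots, let $n\to\infty$, and use density to get $\|K\|_{\mathcal H}^2\le\E\|A\|^s\,\E\|\tilde A\|^s$. The first two inequalities, applied to $K^\dagger$, give $\E\|\tilde A\|^s\le d\|K^\dagger\|_{\mathcal H}=d\|K\|_{\mathcal H}$. The third inequality follows.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:homogeneous} and~\ref{lem:quadratic}}\label{app:variational}

\begin{proof}[Proof of Lemma~\ref{lem:homogeneous}]
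Products of two members of $\mathcal F$ are homogeneous of degree $\theta$. By Jensen's inequality and Lemma~\ref{lem:invariance}, $\mathcal L_P$ is a contraction on $\mathcal F$. Since $A_P=A_PP$, the function $\mathcal L_Ph$ depends only on $Px$. Let $k\in\mathcal F$ depend only on $Px$. As $PA_P=P$, Lemma~\ref{lem:invariance} gives
\[
\langle h,k\rangle_G=\E[h(A_PG)\,k(G)]=\langle\mathcal L_Ph,k\rangle_G .
\]
So $\mathcal L_P$ is the stated projection. Its average $\mathcal L$ over $P$ is positive semi-definite, and $\mathcal D(h)=\|h\|_G^2-\langle h,\mathcal Lh\rangle_G$.

Note that $\mathcal L^nh(x)=\E\,h(A^{(n)}x)$. If $h$ is bounded on the unit sphere, then $\langle h,\mathcal L^nh\rangle_G\le C_h\,\E\|A^{(n)}\|^s$. Such functions are dense in $\mathcal F$, so \eqref{eq:jensen} gives $\|\mathcal L\|\le\lambda(s)$.

Conversely, let $h_0(x)=\|x\|^s$ and $h_n=\mathcal L^nh_0$. The numbers
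\[
m_n=\langle h_0,\mathcal L^nh_0\rangle_G=\|h_0\|_G^2\;\E\|A^{(n)}U\|^s
\]
are the moments of a measure on $[0,1]$, and $m_1>0$. Hence $m_{n+1}/m_n$ increases to $\lim m_n^{1/n}$, which is $\lambda(s)$ by the first inequality of Proposition~\ref{pro:norm}. Thus $\langle h_n,\mathcal Lh_n\rangle_G/\|h_n\|_G^2=m_{2n+1}/m_{2n}\to\lambda(s)$. Finally, $h_n\in\mathcal C$, because $\E\|A^{(n)}x\|^s$ is a constant multiple of $\E|G'^\top A^{(n)}x|^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $g_S$ be the centered version of $x\mapsto x^\top Sx$. Then $K_Pg_S=g_{S'}$, where $S'$ is the right side of \eqref{eq:second}. So the functions $g_S$ form a $K$-invariant subspace of $\mathcal H$. The norm of $K$ on this subspace is at most $\lambda(2)$, the spectral radius on $\mathcal H$. It is at least $\lambda(2)$, by \eqref{eq:radial} applied to $K^n$. Hence
\[
1-\lambda(2)=\min_S\frac{\E\|g_{S-S'}\|_{f_X}^2}{\|g_S\|_{f_X}^2}.
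\]
Write $X=G/\sqrt T$ with $T\sim\chi_\theta^2$. Using $\E T^{-1}=1/(\theta-2)$ and $\E T^{-2}=1/[(\theta-2)(\theta-4)]$, we obtain
\[
\|g_S\|_{f_X}^2=\frac{2}{(\theta-2)(\theta-4)}\left[\|S\|_F^2+\frac{(\tr S)^2}{\theta-2}\right].
\]
Put $r=\rank P$ and $\nu=r+\theta-2$. Then
\[
\|S-S'\|_F^2=\|S-PSP\|_F^2+\frac{r(\tr\Pi S)^2}{\nu^2},\qquad \tr(S-S')=\frac{(\theta-2)\tr(\Pi S)}{\nu}.
\]
Substituting these expressions gives the formula.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\subsubsection{Two estimates for homogeneous functions}

In the next two lemmas, $\theta\le4$ and $s=\theta/2$.

\begin{lemma}\label{lem:upper}
Under (R), $1-\lambda(s)\le s^2\,\E(q^{s-1})/\E(q^s)$.
\end{lemma}

\begin{proof}
We use the weighted Poincar\'e inequality of \citet{nguyen2014}, which sharpens one of \citet{bobkov2009}. If $Y$ has density proportional to $(1+\|y\|^2)^{-\beta}$ on $\R^k$, where $\beta\ge k+1$, then every locally Lipschitz, square-integrable $g$ satisfies
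\[
\Var g(Y)\le\frac1{2(\beta-1)}\,\E\bigl[(1+\|Y\|^2)\|\nabla g(Y)\|^2\bigr].
\]

Let $h(x)=(x^\top Hx)^{s/2}$. Fix $P$ and $x$ with $Px\ne0$. Then $A_Px$ has the law of $Px+\|Px\|Y$, where $Y$ is as above on the range of $\Pi$, with $\beta=(d+\theta)/2$. By (R), the inequality applies. It gives
\[
\Var h(A_Px)\le\frac{\E F(A_Px)}{d+\theta-2},\qquad F(x)=\|x\|^2\|\Pi\nabla h(x)\|^2 .
\]
Now integrate over $x\sim\mathrm N_d(0,I_d)$. Both $h^2$ and $F$ are homogeneous of degree $\theta$, so Lemma~\ref{lem:invariance} yields
\[
\|h-\mathcal L_Ph\|_G^2=\|h\|_G^2-\|\mathcal L_Ph\|_G^2\le\frac{\E F(G)}{d+\theta-2}=\E\|\Pi\nabla h(G)\|^2 .
\]
The last equality uses $\E\|G\|^\theta=(d+\theta-2)\E\|G\|^{\theta-2}$. We have $\nabla h(G)=s\,q^{s/2-1}HG$ and $\E\Pi=H^{-1}$. Averaging over $P$ thus gives $\mathcal D(h)\le s^2\E(q^{s-1})$. Apply Lemma~\ref{lem:homogeneous}.
\end{proof}

\begin{lemma}\label{lem:lower}
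Let $\Phi:[0,\infty)\to\R$ be smooth, with $\Phi$ and $\Phi'$ bounded. Put $y=\Pi HG$. For every $h\in\mathcal F$,
\[
s^2\bigl\{\E[\Phi(q)h(G)]\bigr\}^2\le\mathcal D(h)\;\E\Bigl[q\,\Phi(q)^2+\bigl\|\Phi(q)\,\Pi H\Pi+2\Phi'(q)\,yy^\top\bigr\|_F^2\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=\Phi(x^\top Hx)$, and define
\[
F_P(x)=\varphi(x)\,\Pi Hx,\qquad\psi_P(x)=x^\top F_P(x)-\operatorname{div}F_P(x).
\]
The average of $F_P(x)$ over $P$ is $\varphi(x)x$. So the average of $\psi_P$ is $\psi(x)=(\|x\|^2-d)\varphi(x)-x^\top\nabla\varphi(x)$. Since $h$ is homogeneous of degree $s$, integration by parts along each ray gives
\[
\E[h(G)\psi(G)]=s\,\E[\varphi(G)h(G)].
\]

Now fix $P$. The field $F_P$ takes values in the range of $\Pi$, so Gaussian integration by parts gives $\E[\psi_P(G)\mid PG]=0$. Hence $\psi_P$ is orthogonal to $\mathcal L_Ph$. Averaging over $P$ and using the Cauchy--Schwarz inequality,
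\[
\{\E[h(G)\psi(G)]\}^2\le\mathcal D(h)\;\E[\psi_P(G)^2].
\]
Two more integrations by parts give the standard identity
\[
\E[\psi_P(G)^2]=\E\|F_P(G)\|^2+\E\tr\{[\nabla F_P(G)]^2\}.
\]
After averaging over $P$, the first term is $\E[q\,\Phi(q)^2]$. In the second, $\nabla F_P=\Pi\nabla F_P$, so the Jacobian may be replaced by $\Pi\,\nabla F_P(G)\,\Pi$. This is the symmetric matrix $\Phi(q)\Pi H\Pi+2\Phi'(q)yy^\top$.
\end{proof}

\subsubsection{Proof for Part (i)}

\begin{proof}
We show that $[1-\lambda(s)]^{-1}\le\|H\|+\tau/c_\theta$ always, and that $[1-\lambda(s)]^{-1}\ge\tau/(2c_\theta)$ when $\theta\ge2$ and (R) holds. By Theorem~\ref{thm:rate} this suffices, because $(1-\rlin)^{-1}=\|H\|$, and because $\tau/(2c_\theta)=\tau\ge\|H\|$ at $\theta=2$.

Let $\theta\le4$ and $h\in\mathcal F$. On Hermite polynomials of degree $n\ge1$, identified with symmetric tensors, conditioning on $PG$ acts as $P^{\otimes n}\preceq P\otimes I_d^{\otimes(n-1)}$. Averaging over $P$ gives the Gaussian gap inequality of \citet{amit1996}, and so
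\[
\Var h(G)\le\|H\|\;\E\Var[h(G)\mid PG,P]\le\|H\|\,\mathcal D(h).
\]
The last step holds because $\mathcal L_Ph$ is a function of $Px$. Next, $\E\|\Pi H\Pi\|_F^2\le\E\|\Pi H\|_F^2=\tau$. Lemma~\ref{lem:lower} with $\Phi=1$ therefore gives $s^2[\E h(G)]^2\le2\tau\,\mathcal D(h)$. Adding the two bounds,
\[
\|h\|_G^2\le(\|H\|+8\tau/\theta^2)\,\mathcal D(h).
\]
By Lemma~\ref{lem:homogeneous}, this is the upper bound. If $s\ge1$, then $\E(q^s)\ge\E(q^{s-1})\E(q)=\tau\,\E(q^{s-1})$. Lemma~\ref{lem:upper} then gives $1-\lambda(s)\le s^2/\tau=2c_\theta/\tau$.

Let $\theta>4$, and denote the numerator in Lemma~\ref{lem:quadratic} by $\mathcal N(S)$. We have
\[
\|S-PSP\|_F^2=2\|\Pi S\|_F^2-\|\Pi S\Pi\|_F^2,\qquad(\tr\Pi S)^2\le\rank(\Pi)\,\|\Pi S\Pi\|_F^2 .
\]
Hence $\mathcal N(S)\ge\tr(H^{-1}S^2)$, and under (R) also $\mathcal N(S)\le2\tr(H^{-1}S^2)$. The upper bound follows from $\|S\|_F^2\le\|H\|\tr(H^{-1}S^2)$ and $(\tr S)^2\le\tau\tr(H^{-1}S^2)$. For the lower bound, take $S=H$.
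\end{proof}

\subsubsection{Proof for Part (ii)}

\begin{proof}
Here $s<1$ and $\Gap(K)=1-\lambda(s)$. Since $\E(q^2)\le3\tau^2$, H\"older's inequality gives
\[
\E(q^s)\ge[\E(q)]^{2-s}\,[\E(q^2)]^{s-1}\ge\tau^s/3 .
\]
The upper bound now follows from Lemma~\ref{lem:upper}.

For the lower bound, let $c_1,c_2$ denote positive universal constants, and set
\[
\Phi(q)=(q+Bd)^{s/2-1},\qquad J=\E[(q+Bd)^{s-1}]=\frac1{\Gamma(1-s)}\int_0^\infty t^{-s}\ell(t)e^{-Bdt}\,\df t .
\]
Note that $\tr H^{-1}=d/B$, and hence $\tau\ge Bd$.

\emph{Step 1: applying Lemma~\ref{lem:lower}.} Let $y_i=\Pi_iHG$. Then $B^{-1}\sum_i\|y_i\|^2=q$, so $\|y_i\|^2\le Bq$. Also, $-\Phi(q)\le q\Phi'(q)\le0$. By \eqref{eq:blocks}, the matrix in Lemma~\ref{lem:lower} for block $i$ is $B\Phi(q)\Pi_i+2\Phi'(q)y_iy_i^\top$. It has rank at most $d_i$, and its eigenvalues lie in $[-B\Phi(q),B\Phi(q)]$. Its squared Frobenius norm, averaged over $i$, is thus at most $Bd\,\Phi(q)^2$. Therefore
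\begin{equation}\label{eq:step1}
s^2\{\E[\Phi(q)h(G)]\}^2\le J\,\mathcal D(h).
\end{equation}

\emph{Step 2: a lower bound on $\mathcal C$.} Let $e$ be a unit vector. Tilting the law of $G$ by $\exp(-tq)$ gives a normal law with covariance $(I_d+2tH)^{-1}\succeq(1+2t\tau)^{-1}I_d$. Writing $\Phi$ as a Laplace transform, we get
\[
\E\bigl[\Phi(q)|e^\top G|^s\bigr]\ge\frac{\E|G_1|^s}{\Gamma(1-s/2)}\int_0^\infty[t(1+2t\tau)]^{-s/2}\,\ell(t)\exp(-Bdt)\,\df t .
\]
The factor before the integral is bounded below uniformly in $s\in(0,1)$. We compare this integral with $J$ on two ranges.
\begin{itemize}
\item On $t\ge1/\tau$, we have $[t(1+2t\tau)]^{-s/2}\ge(3\tau)^{-s/2}t^{-s}$. Moreover, $\Gamma(1-s)\ge1$.
\item On $t\le1/\tau$, Jensen's inequality gives $\ell(t)\exp(-Bdt)\ge\exp(-2)$. This range contributes at least $\exp(-2)\,3^{-1/2}\tau^{s/2-1}$ to the integral. It contributes at most $\tau^{s-1}/\Gamma(2-s)\le2\tau^{s-1}$ to $J$.
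\end{itemize}
It follows that $\E[\Phi(q)|e^\top G|^s]\ge c_1\tau^{-s/2}J$. Now let $h(x)=\E|\xi^\top x|^s$ belong to $\mathcal C$. By Minkowski's inequality, $\|h\|_G\le(\E|G_1|^{2s})^{1/2}\,\E\|\xi\|^s\le\E\|\xi\|^s$. Hence $\E[\Phi(q)h(G)]\ge c_1\tau^{-s/2}J\|h\|_G$. Together with \eqref{eq:step1} and Lemma~\ref{lem:homogeneous}, this gives
\[
\Gap(K)\ge c_1^2\,s^2\,\tau^{-s}J .
\]

\emph{Step 3: removing the shift $Bd$.} Let $t_0=4/(Bd)$. The numbers $1/a_j$ have mean $1/B$. By convexity and $d\ge4$, for $t\ge t_0$,
\[
-\frac{t\,\ell'(t)}{\ell(t)}=\frac12\sum_{j=1}^d\frac1{1+1/(2ta_j)}\ge\frac{d/2}{1+1/(2tB)}\ge\frac{4d}{8+d}\ge\frac43 .
\]
So $\ell(t)\le\ell(t_0)(t/t_0)^{-4/3}$ on this range. Since $t^{-s}\ell(t)$ is decreasing,
\[
\int_{t_0}^\infty t^{-s}\ell(t)\,\df t\le3\,t_0^{1-s}\ell(t_0)\le3\int_0^{t_0}t^{-s}\ell(t)\,\df t .
\]
On $(0,t_0)$ we have $\exp(-Bdt)\ge\exp(-4)$. By \eqref{eq:laplace}, $J\ge c_2\,\E(q^{s-1})$, which completes the proof.
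\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Since $w$ is log-concave and $t^{\theta/2-1}w(t)$ is integrable, $w$ is bounded and decays at least exponentially. In particular, $\E\|X\|^s<\infty$. The next lemma compares the sensitivity of the conditional scale with its value for the Student target. It uses the classical method of counting the sign changes between two densities.

\begin{lemma}\label{lem:quantile}
Let $m>0$ and $u\in(0,1)$, and let $v$ be the $u$-quantile of $\chi^2_{2m}$. For $R\ge0$, let $t_R$ be the $u$-quantile of the density $\pi_R(t)\propto t^{m-1}w(t)e^{-Rt/2}$. Then $R\mapsto1/t_R$ is nondecreasing and $(1/v)$-Lipschitz.
\end{lemma}

\begin{proof}
The density $\pi_R$ is positive and continuous in the interior of its support. Let $T\sim\pi_R$. Differentiating the identity $\Pr(T\le t_R)=u$ gives
\begin{equation}\label{eq:quantile}
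-\frac{\df t_R}{\df R}=\frac{u(1-u)}{2\pi_R(t_R)}\bigl\{\E(T\mid T>t_R)-\E(T\mid T\le t_R)\bigr\}\ge0 .
\end{equation}
Fix $R$, and let $\tilde\pi$ be the density of $\chi^2_{2m}/\tilde R$, where $\tilde R=v/t_R$. Its $u$-quantile is $v/\tilde R=t_R$. The same differentiation, applied to this gamma family, shows that the middle expression in \eqref{eq:quantile} equals $v/\tilde R^2=t_R^2/v$ when $\pi_R$ is replaced by $\tilde\pi$.

The ratio $\pi_R/\tilde\pi$ is log-concave, so $\{\pi_R\ge\tilde\pi\}$ is an interval. The two densities have equal masses on each side of $t_R$. The interval therefore meets both sides and contains $t_R$, so $\pi_R(t_R)\ge\tilde\pi(t_R)$. To the right of $t_R$, the difference $\pi_R-\tilde\pi$ has integral zero and can change sign only from positive to negative. Hence $\E(T\mid T>t_R)$ is no larger under $\pi_R$ than under $\tilde\pi$. In the same way, $\E(T\mid T\le t_R)$ is no smaller. Thus $0\le-\df t_R/\df R\le t_R^2/v$, which is the claim.
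\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $A^{(n)}$ and $\lambda$ refer to $K_{\mathrm{St}}$. If block $i$ is not selected in the first $n$ steps, then $A^{(n)}$ leaves that block unchanged, so $\|A^{(n)}\|\ge1$. Hence $\lambda(s)\ge1-\min_ip_i=\rlin$. By Theorem~\ref{thm:rate}, $\Gap(K_{\mathrm{St}})=1-\lambda(s)$.

\emph{Step 1: reduction to the block norms.} Let $\mathcal R_i$ average a function over the orthogonal transformations of block $i$. The $\mathcal R_i$ are orthogonal projections on $L^2(f_X)$. They commute with each other and with every $K_{P_j}$, and $K_{P_i}=K_{P_i}\mathcal R_i$. On a joint eigenspace where some $\mathcal R_i$ vanishes, the norm of $K$ is therefore at most $1-p_i\le\lambda(s)$. The remaining joint eigenspace consists of the functions of $y=(\|x_1\|^2,\dots,\|x_B\|^2)$.

\emph{Step 2: coupling.} Put $R=\sum_{j\ne i}y_j$ and $2m=d-d_i+\theta$. Given the blocks other than $i$, the precision $1/Z$ has density $\pi_R$. An update of block $i$ can thus be generated as follows. Draw independent $V\sim\chi^2_{2m}$ and $V'\sim\chi^2_{d_i}$, and replace $y_i$ by $V'/t_R$, where $t_R$ is taken at the quantile level of $V$.

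Run two chains, started from $y$ and from $0$, with the same random variables. By Lemma~\ref{lem:quantile} and induction, their absolute differences are bounded coordinatewise by the process $\delta^{(n)}$ defined by $\delta^{(0)}=y$ and
\[
\delta_i\leftarrow\frac{V'}V\sum_{j\ne i}\delta_j\qquad\text{when block $i$ is updated.}
\]
By the definition of $A_P$, this process has the same law as the squared block norms of $A^{(n)}x$.

Let $g$ be a centered, bounded, Lipschitz function of $y$. Since $s/2\le1$, it is H\"older continuous with exponent $s/2$. Hence
\[
|K^ng(x)-K^ng(0)|\le C_g\,\E\Bigl[\Bigl(\sum_i\delta_i^{(n)}\Bigr)^{s/2}\Bigr]\le C_g\,\|x\|^s\,\E\|A^{(n)}\|^s .
\]
It follows that $\langle g,K^ng\rangle_{f_X}\le C_g'\,\E\|A^{(n)}\|^s$. By \eqref{eq:jensen} and density, the norm of $K$ on the centered functions of $y$ is at most $\lambda(s)$. With Step 1, this proves $\Gap(K)\ge\Gap(K_{\mathrm{St}})$.

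\emph{Step 3: equality.} Suppose that $\theta\le4$ and $w(0+)>0$. The target density is proportional to
\[
\int_0^\infty t^{(d+\theta)/2-1}w(t)e^{-t\|x\|^2/2}\,\df t .
\]
By dominated convergence, it is asymptotic to a positive multiple of $\|x\|^{-d-\theta}$.

Let $\Omega$ be the set of points whose blocks are all nonzero, and let $u\in\Omega$. Update block $i$ from $tu$, and divide the result by $t$. On the affine space $\{z:P_iz=P_iu\}$, the resulting density is proportional to $[1+o(1)]\|z\|^{-d-\theta}$ as $t\to\infty$, uniformly in $z$. It therefore converges in total variation to the law of $A_{P_i}u$, which is concentrated on $\Omega$. By induction and dominated convergence, the rescaled $n$-step law converges to that of $A^{(n)}u$.

Lemma~\ref{lem:tail} with $T=K^n$ now gives
\[
[1-\Gap(K)]^n\ge\E\|A^{(n)}U\|^{\theta/2}\ge d^{-1}\,\E\|A^{(n)}\|^{\theta/2}.
\]
Taking $n$th roots and letting $n\to\infty$ yields $\Gap(K)\le1-\lambda(\theta/2)$.
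\end{proof}

\begin{thebibliography}{99}

\bibitem[Amit(1991)]{amit1991}
Y.~Amit. On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. \emph{J. Multivariate Anal.}, 38:82--99, 1991.

\bibitem[Amit(1996)]{amit1996}
Y.~Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Ann. Statist.}, 24:122--140, 1996.

\bibitem[Ascolani et~al.(2024)]{ascolani2024}
F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

\bibitem[Bobkov and Ledoux(2009)]{bobkov2009}
S.~G. Bobkov and M.~Ledoux. Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \emph{Ann. Probab.}, 37:403--427, 2009.

\bibitem[Bonforte et~al.(2010)]{bonforte2010}
M.~Bonforte, J.~Dolbeault, G.~Grillo, and J.~L. V\'azquez. Sharp rates of decay of solutions to the nonlinear fast diffusion equation via functional inequalities. \emph{Proc. Natl. Acad. Sci. USA}, 107:16459--16464, 2010.

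\bibitem[Chafa\"{\i} and Malrieu(2010)]{chafai2010}
D.~Chafa\"{\i} and F.~Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 46:72--96, 2010.

\bibitem[Denzler and McCann(2005)]{denzler2005}
J.~Denzler and R.~J. McCann. Fast diffusion to self-similarity: complete spectrum, long-time asymptotics, and numerology. \emph{Arch. Ration. Mech. Anal.}, 175:301--342, 2005.

\bibitem[Diaconis et~al.(2008)]{diaconis2008}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.}, 23:151--178, 2008.

\bibitem[Diaconis et~al.(2010)]{diaconis2010}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste. Gibbs sampling, conjugate priors and coupling. \emph{Sankhy\=a A}, 72:136--169, 2010.

\bibitem[Ge et~al.(2018)]{ge2018}
R.~Ge, H.~Lee, and A.~Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.

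\bibitem[Guivarc'h and Le~Page(2016)]{guivarch2016}
Y.~Guivarc'h and \'E.~Le~Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52:503--574, 2016.

\bibitem[Hairer et~al.(2014)]{hairer2014}
M.~Hairer, A.~M. Stuart, and S.~J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.}, 24:2455--2490, 2014.

\bibitem[Kesten(1973)]{kesten1973}
H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.

\bibitem[Kook and Vempala(2026)]{kook2026}
Y.~Kook and S.~S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

\bibitem[Milinanni et~al.(2026)]{milinanni2026}
F.~Milinanni, T.~Farghly, and J.~Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513, 2026.

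\bibitem[Nguyen(2014)]{nguyen2014}
V.~H. Nguyen. Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.}, 266:931--955, 2014.

\bibitem[Papaspiliopoulos and Roberts(2008)]{papaspiliopoulos2008}
O.~Papaspiliopoulos and G.~O. Roberts. Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.}, 36:95--117, 2008.

\bibitem[Pitt and Walker(2005)]{pitt2005}
M.~K. Pitt and S.~G. Walker. Constructing stationary time series models using auxiliary variables with applications. \emph{J. Amer. Statist. Assoc.}, 100:554--564, 2005.

\bibitem[Qin(2026)]{qin2026}
Q.~Qin. Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness. arXiv:2611.20513, 2026.

\bibitem[Roberts and Sahu(1997)]{roberts1997}
G.~O. Roberts and S.~K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Stat. Soc. Ser. B}, 59:291--317, 1997.

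\bibitem[Tsay(1987)]{tsay1987}
R.~S. Tsay. Conditional heteroscedastic time series models. \emph{J. Amer. Statist. Assoc.}, 82:590--604, 1987.

\end{thebibliography}
\end{document}
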